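\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{parskip}
\usepackage[left=3cm,right=3cm,bottom=3cm]{geometry}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\X}{\mathcal{X}}

\title{A Short Proof of the Reconstruction Error Bound for Surrogate Models in Inverse Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Parameters identified with a surrogate model differ from those identified with the exact forward model. Semler and Weiser bounded the difference by an explicit radius $R$, following the minimizer along a homotopy between the two models. We give a short proof that uses only the mean value inequality and a minimization over a ball, and that yields the radius $2R/3$. Existence and the error bound are obtained under the original hypotheses. Local uniqueness needs a bound on the second derivative of the surrogate, which the original proof uses but its statement omits. We prove uniqueness under a weaker bound, and show by a Gaussian process example that our constant is optimal. We also give a short proof of the accompanying convexity theorem for the design problem.
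\end{abstract}

\section{Introduction}

An inverse problem asks for parameters $p$ whose predicted response $y(p)$ explains given measurements. When each prediction requires a simulation, it is common to fit the measurements with an inexpensive surrogate $y_\D$, obtained for instance by Gaussian process regression (GPR)~\cite{Rasmussen}. One then needs to know how far this substitution moves the identified parameter.

Semler and Weiser~\cite[Thm.~3.1]{SW} answer the question for problems with small residual, and build their adaptive training strategy on the resulting bound. Their proof interpolates between $y$ and $y_\D$ and derives a differential equation for the stationary point from the implicit function theorem. It then estimates both partial derivatives of the normal equations along the homotopy and applies the Picard--Lindel\"of theorem. The sequel~\cite{SW2} refers back to this proof, and we know of no other.

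Direct arguments are familiar elsewhere in perturbation analysis. Quadratic growth gives Lipschitz stability of minimizers~\cite[Prop.~4.32]{BS}, and the sign of the radial derivative localizes the minimizer of a linearly perturbed convex function~\cite[Thm.~3.2]{Spokoiny}. Closest to our estimate is the recovery bound for neural operators in~\cite{FINO}. It splits the gradient error into a value and a derivative contribution and divides by a strong convexity constant, assuming that both reconstructions lie in a common neighborhood.

Here, we use these known ideas to remove the homotopy. The observation that makes them fit is that the formula for $R$ in~\cite{SW} is just the solution of the equation ``gradient error bound on the ball of radius $R$ equals $LR/3$'', where $L$ is the smallest eigenvalue of the Gauss--Newton matrix. The exact objective has curvature at least $L/2$ on that ball, so its minimizer moves by at most $2R/3$.

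One clause of the theorem needs a correction. Its statement controls only the values and first derivatives of $y_\D$, whereas its proof also applies the bound $\|y_{pp}\|\le C_2$ to $y_\D$. Without a hypothesis of this kind, the asserted local uniqueness is false. We prove all other assertions without it, and uniqueness for any bound $M<3C_2$ on the second derivative of $y_\D$. Our result therefore contains everything that the original argument establishes.

Section~\ref{sec:setting} fixes the notation. Section~\ref{sec:main} proves the error bound and then, independently, the convexity of the design objective. Section~\ref{sec:example} shows that uniqueness fails for $M=3C_2$.

\section{Parameter identification with surrogates}\label{sec:setting}

\subsection{Forward problem}

The forward model $y$ and the surrogate $y_\D$ map parameters $p\in\R^d$ to responses in $\R^m$. As in~\cite[Thm.~3.1]{SW}, the surrogate is a deterministic function whose construction plays no role. Subscripts $p$ denote derivatives, and $B(p,r)$ is an open ball. We use Euclidean norms and the norms they induce on linear and bilinear maps, and write $\|x\|_A^2=x^TAx$.

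\subsection{Inverse problem}

Let $y^m$ be the measurement, $p^0$ the prior mean, and $\Sigma_l,\Sigma_p$ the positive definite covariances of likelihood and prior. We abbreviate $S:=\Sigma_l^{-1}$ and $s:=\|S\|$. A model $z$ defines the objective
\[
  J_z(p):=\tfrac12\|z(p)-y^m\|_S^2+\tfrac12\|p-p^0\|_{\Sigma_p^{-1}}^2 ,
\]
whose derivatives are
\begin{align}
  \nabla J_z &= z_p^TS(z-y^m)+\Sigma_p^{-1}(p-p^0), \label{eq:gradient}\\
  u^T\nabla^2J_z\,u &= \|z_pu\|_S^2+\|u\|_{\Sigma_p^{-1}}^2+z_{pp}[u,u]^TS(z-y^m). \label{eq:hessian}
\end{align}
We write $J:=J_y$ and $J_\D:=J_{y_\D}$. As in the proof in~\cite{SW}, minimizers are local and unconstrained. Convex constraints are covered by a remark below.

\section{Error bound and design problem}\label{sec:main}

\subsection{Reconstruction accuracy}

\paragraph{Pointwise error bound.}
Assumptions 1 and 2, the radius~\eqref{eq:radius} and the condition~\eqref{eq:deviation} in the following theorem are those of~\cite[Thm.~3.1]{SW}.

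\begin{theorem}\label{th:main}
Let $\bar R,C_1,C_2>0$ and $C_2\le M<3C_2$. Suppose that $y$ and $p^*$ have the following properties.
\begin{enumerate}
  \item On $B(p^*,\bar R)$, the model $y$ is of class $C^2$ with $\|y_p\|\le C_1$ and $\|y_{pp}\|\le C_2$.
  \item The point $p^*$ is a local minimizer of $J$, and
  \begin{equation}\label{eq:residual}
    \|S(y(p^*)-y^m)\|\le\frac{L}{3C_2},\qquad
    L:=\lambda_{\min}\bigl(y_p(p^*)^TSy_p(p^*)+\Sigma_p^{-1}\bigr)>0 .
  \end{equation}
\end{enumerate}
Then there are thresholds $\bar\epsilon>0$ and $0<\bar\epsilon'<L/(3sC_1)$, depending only on $\bar R,C_1,C_2,M,L,s$, with the following property. If $\epsilon\in[0,\bar\epsilon]$ and $\epsilon'\in[0,\bar\epsilon']$ are not both zero, then
\begin{equation}\label{eq:radius}
  R:=\frac{3s(\epsilon'+C_1)\epsilon+L\epsilon'/C_2}{L-3sC_1\epsilon'}<\bar R ,
\end{equation}
and (a) and (b) below hold for every differentiable surrogate $y_\D$ with
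\begin{equation}\label{eq:deviation}
  \|y_\D-y\|\le\epsilon \quad\text{and}\quad \|(y_\D)_p-y_p\|\le\epsilon'
  \qquad\text{on } B:=B(p^*,R).
\end{equation}
\begin{enumerate}
  \item[(a)] $J_\D$ has a local minimizer $p_\D$ with $\|p_\D-p^*\|\le\frac23R$.
  \item[(b)] If $y_\D$ is twice differentiable with $\|(y_\D)_{pp}\|\le M$ on $B$, then $J_\D$ is strictly convex on $B$. In particular, $p_\D$ is its only local minimizer in $B$.
\end{enumerate}
\end{theorem}

\begin{proof}
Since $R\to0$ as $\epsilon,\epsilon'\to0$, small thresholds ensure $R<\bar R$.

\emph{Curvature.} Let $z$ be any model that satisfies~\eqref{eq:deviation} in place of $y_\D$ and has $\|z_{pp}\|\le\kappa\le M$ on $B$. By the mean value inequality, $\|z-y(p^*)\|\le\epsilon+C_1R$ and $\|z_p-y_p(p^*)\|\le\epsilon'+C_2R$ on $B$. Using $\|a+b\|_S^2\ge\|a\|_S^2-2s\|a\|\|b\|$ and~\eqref{eq:residual} in~\eqref{eq:hessian}, we find on $B$
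\[
  \lambda_{\min}(\nabla^2J_z)\ge L-\frac{\kappa L}{3C_2}-\eta,
  \qquad \eta:=2sC_1(\epsilon'+C_2R)+sM(\epsilon+C_1R).
\]
Take the thresholds so small that $\eta<\min\{L/6,\;L-ML/(3C_2)\}$. The choice $z=y_\D$, $\kappa=M$ gives the strict convexity in (b). The choice $z=y$, $\kappa=C_2$ gives $\lambda_{\min}(\nabla^2J)\ge L/2$ on $B$. As $\nabla J(p^*)=0$, it follows that
\begin{equation}\label{eq:slope}
  h^T\nabla J(p^*+h)\ge\tfrac L2\|h\|^2\qquad\text{for }\|h\|<R .
\end{equation}

\emph{Gradient error.} By~\eqref{eq:gradient}, \eqref{eq:residual} and~\eqref{eq:deviation}, we have on $B$
\begin{equation}\label{eq:error}
\begin{aligned}
  \|\nabla J_\D-\nabla J\|
  &=\bigl\|(y_\D-y)_p^TS(y-y^m)+(y_\D)_p^TS(y_\D-y)\bigr\|\\
  &\le\epsilon'\Bigl(\frac{L}{3C_2}+sC_1R\Bigr)+s(C_1+\epsilon')\epsilon=\frac{LR}{3},
\end{aligned}
\end{equation}
where the last equality is the definition of $R$, rearranged.

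\emph{Minimization.} Let $p_\D=p^*+h$ minimize $J_\D$ over the compact ball $\|h\|\le\frac34R$. Moving from $p_\D$ towards $p^*$ cannot decrease $J_\D$, so $h^T\nabla J_\D(p_\D)\le0$. Now~\eqref{eq:slope} and~\eqref{eq:error} give
\[
  \tfrac L2\|h\|^2\le h^T(\nabla J-\nabla J_\D)(p_\D)\le\tfrac{LR}{3}\|h\| .
\]
Hence $\|h\|\le\frac23R$. Thus $p_\D$ is interior to the ball and is a local minimizer, which proves (a).
\end{proof}

\begin{remark}
The hypothesis of (b), with $M=C_2$, enters the proof in~\cite{SW} in the estimate for the first term of $F_p$. There, the second derivative of $y^t=(1-t)y+ty_\D$ is bounded by $C_2$ for all $t\in[0,1]$, including $t=1$. The estimate for $F_t$ likewise uses $\|(y_\D)_p\|\le C_1$, which we do not need. The case $\epsilon=\epsilon'=0$ is left out because $B$ is then empty.
\end{remark}

\begin{remark}
The same proof applies to minimization over a closed convex parameter set $\X$, even if $p^*\in\partial\X$. For $p^*+h\in\X$ we have $h^T\nabla J(p^*)\ge0$, which suffices for~\eqref{eq:slope}. In the last step one minimizes over the intersection of the ball with $\X$.
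\end{remark}

\paragraph{Consequences.}
The factor $2/3$ gives the linear bound of~\cite[Cor.~3.1.1]{SW}, with the constant $6$ in place of $12$.

\begin{corollary}
If in addition $\epsilon'\le\min\{C_1,L/(9sC_1)\}$, then $\|p_\D-p^*\|\le 6L^{-1}sC_1\epsilon+C_2^{-1}\epsilon'$.
\end{corollary}
\begin{proof}
In~\eqref{eq:radius}, the numerator is at most $6sC_1\epsilon+L\epsilon'/C_2$ and the denominator is at least $2L/3$.
\end{proof}

For surrogates with a common bound on their third derivatives, however large, the hypothesis of (b) follows from~\eqref{eq:deviation}. On such a class, the theorem holds as it is printed in~\cite{SW}.

\begin{corollary}
Let $C_3<\infty$. For sufficiently small thresholds, now depending also on $C_3$ and $y$, the conclusion of (b) holds for every surrogate that satisfies~\eqref{eq:deviation} and has a $C_3$-Lipschitz second derivative on $B$.
\end{corollary}
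\begin{proof}
Put $e:=y_\D-y$. Since $y_{pp}$ is continuous and $R\to0$, we may assume that any two values of $e_{pp}$ on $B$ differ by at most $C_2/2$. For a unit vector $u$, the mean of $e_{pp}[u,\cdot]$ over the diameter of $B$ in direction $u$ has norm at most $2\epsilon'/(2R)$ by~\eqref{eq:deviation}, and this is at most $C_2$ by~\eqref{eq:radius}. Hence $\|e_{pp}\|\le\frac32C_2$ on $B$, and (b) applies with $M=\frac52C_2$.
\end{proof}

\subsection{The choice of evaluation accuracies}

The second theorem of Semler and Weiser~\cite[Thm.~3.2]{SW} concerns the precisions $v\in[0,\infty)^n$, i.e.\ the inverse noise variances, of training data at distinct points $p_1,\dots,p_n$ of a compact parameter set $\X$. Let the covariance kernel be continuous, with positive definite kernel matrices at distinct points. For a further point $p$, let $K(p)$ be the kernel matrix of $p_1,\dots,p_n,p$. The posterior variance and the design objective are given by
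\[
  Q_v:=K(p)^{-1}+\operatorname{diag}(v,0),\qquad
  \sigma_v(p)^2:=(Q_v^{-1})_{n+1,n+1},\qquad
  E(v):=\|w\sigma_v\|_{L^q(\X)},
\]
with a fixed positive weight $w\in L^q(\X)$. One minimizes $E$ subject to $v\ge\underline v$ and $W(v)\le W_{\max}$, where the work $W$ is continuous.

The proof in~\cite{SW} uses Neumann series and M-matrices. It assumes $q\ge2$ and, for strict convexity, a pointwise positive kernel. We use instead the concavity of information, a classical fact in optimal design~\cite{PS}, and replace the positivity of the kernel by a condition on $\X$ that holds for boxes.

\begin{theorem}
For $1\le q<\infty$, the objective $E$ is convex. If $\X$ is the closure of its interior, then $E$ is strictly convex and the work constraint is active at every minimizer.
\end{theorem}
\begin{proof}
For fixed $p$ we have
\begin{equation}\label{eq:information}
  \sigma_v(p)^{-2}=\min\{f^TQ_vf \mid f\in\R^{n+1},\ f_{n+1}=1\}.
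\end{equation}
Indeed, the minimizer $f^v$ is characterized by $(Q_vf^v)_i=0$ for $i\le n$, so it is the last column of $Q_v^{-1}$ divided by $\sigma_v(p)^2$. As a minimum of nondecreasing affine functions of $v$, the quantity~\eqref{eq:information} is concave and nondecreasing. Since $t\mapsto t^{-1/2}$ is convex and strictly decreasing, $\sigma_v(p)$ is convex and nonincreasing in $v$, and so is $E$.

For strictness, fix $v$ and $i\le n$. The entry $(Q_v^{-1})_{i,n+1}$ is the posterior covariance between the values at $p_i$ and $p$. As $p\to p_i$, it tends to the posterior variance at $p_i$, which is positive because $v$ is finite. Thus $f^v_i\ne0$ for all $p$ in a subset of $\X$ of positive measure. For such $p$ and any $v'$ with $v_i'\ne v_i$ we have $(Q_{v'}f^v)_i=(v_i'-v_i)f_i^v\ne0$. Hence $f^v$ is not optimal for $v'$, and
\[
  \sigma_{v'}(p)^{-2}<\sigma_v(p)^{-2}+\sum_{j=1}^n(v_j'-v_j)(f_j^v)^2 .
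\]
Averaging over $v'=v\pm a$ with $a_i\neq0$ makes the midpoint concavity inequality strict, so $E$ is strictly convex. Taking $v'\le v$ shows that $E$ decreases strictly in each coordinate. If the work constraint were inactive at a minimizer, a small increase of $v_1$ would therefore remain feasible and lower $E$.
\end{proof}

For vector-valued models, $\sigma_v(p)$ is replaced in~\cite{SW} by a multiple of the $\ell^2$ or $\ell^q$ norm of the componentwise standard deviations. These norms are convex and strictly increasing on nonnegative vectors, so the proof carries over.

\section{Analytical example}\label{sec:example}

We show that local uniqueness does not follow from~\eqref{eq:deviation} alone, and that Theorem~\ref{th:main}(b) fails for $M=3C_2$.

\paragraph{Exact model.}
Let $d=2$, $m=3$, $\Sigma_l=I$, $\Sigma_p=I$, $p^0=0$, and
\[
  y(p)=(p,0)\in\R^2\times\R,\qquad y^m=(0,0,-2).
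\]
Then $y_p$ has full rank, $J(p)=\|p\|^2+2$, $p^*=0$, and $L=2$. Assumptions 1 and 2 hold with $C_1=1$, $C_2=1/3$, and any $\bar R$.

\paragraph{Surrogate model.}
For $\delta>0$, let
\[
  y_\D(p)=(p,g(p)),\qquad g(p)=\delta^2\exp\bigl(-\|p\|^2/(2\delta^2)\bigr).
\]
This is the GPR posterior mean for the prior mean $y$, the kernel $\exp(-\|p-p'\|^2/(2\delta^2))$, and a single observation $(0,0,2\delta^2)$ of unit variance at the origin. We have $|g|\le\delta^2$ and $\|\nabla g\|\le\delta$ on $\R^2$. For any $\epsilon,\epsilon'>0$, condition~\eqref{eq:deviation} therefore holds once $\delta$ is small. With $t=\|p\|^2/\delta^2$, the eigenvalues of $\nabla^2g$ are $-e^{-t/2}$ and $(t-1)e^{-t/2}$, so that $\|(y_\D)_{pp}\|\le1=3C_2$.

\paragraph{Parameter reconstruction.}
The surrogate objective satisfies
\[
  J_\D(p)=\|p\|^2+\tfrac12\bigl(2+g(p)\bigr)^2,\qquad
  \nabla^2J_\D(0)=2I-(2+\delta^2)I=-\delta^2I .
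\]
The origin is therefore not a local minimizer. Since $J_\D$ is invariant under rotations, every local minimizer lies on a circle of local minimizers with the same value. None of them is locally unique, however small the thresholds are chosen.

\section{Conclusion}

The reconstruction error bound of Semler and Weiser follows from one curvature estimate, one gradient estimate, and a minimization over a ball. Accuracy of the surrogate in value and first derivative gives a minimizer within $2R/3$ of the exact one. Its local uniqueness is a second-order property. It is guaranteed by any bound $M<3C_2$ on the second derivative of the surrogate, and can fail at $M=3C_2$.

\end{document}
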